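# Rounding bi-linear semidefinite relaxations of bi-quadratic problems by choosing signs

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Ling and Qi showed that an $r$-bound approximation solution of the bi-linear semidefinite programming (SDP) relaxation of a bi-quadratic problem can be rounded with a loss depending only on the numbers of constraints. Their two models are minimization with positive semidefinite constraints and a nonnegative relaxed value, and maximization with at most one indefinite constraint. We give short, self-contained proofs of both results by choosing signs greedily. The proofs use no rank reduction, auxiliary SDP or anti-concentration inequality. For real variables the rounding becomes deterministic, both bounds improve, and the constant in the minimization bound drops from $10^8$ to $64$.

**Keywords** Bi-quadratic optimization · Semidefinite programming relaxation · Deterministic rounding · Bang's lemma

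**Mathematics Subject Classification** 15A69 · 90C22 · 90C26 · 90C59

## 1 Introduction

This note concerns the bi-quadratic programs

$$\begin{aligned}\min\ & f(x,y):=\sum_{i,j=1}^m\sum_{k,l=1}^n\mathcal B_{ijkl}x_ix_jy_ky_l\\ \text{s.t. }& x^\top A_px\ge1,\quad p=1,\dots,m_1,\\ & y^\top B_qy\ge1,\quad q=1,\dots,n_1,\end{aligned}\tag{1}$$

and

$$\begin{aligned}\max\ & f(x,y)\\ \text{s.t. }& x^\top A_px\le1,\quad p=0,1,\dots,m_1,\\ & y^\top B_qy\le1,\quad q=1,\dots,n_1,\end{aligned}\tag{2}$$

in the variables $x\in\Re^m$ and $y\in\Re^n$, where $m_1,n_1\ge1$. The matrix $A_0$ is an arbitrary symmetric matrix, and all other constraint matrices are positive semidefinite. Both problems are NP-hard. They extend bi-quadratic optimization over unit spheres [6], which has applications in elasticity and quantum entanglement.

Let $g(X,Y)=\sum\mathcal B_{ijkl}X_{ij}Y_{kl}$, so that $f(x,y)=g(xx^\top,yy^\top)$. Replacing $xx^\top$ and $yy^\top$ by positive semidefinite matrices gives the bi-linear SDP relaxations

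$$\min\{g(X,Y):\ A_p\bullet X\ge1\ (1\le p\le m_1),\ B_q\bullet Y\ge1\ (1\le q\le n_1),\ X,Y\succeq0\}\tag{3}$$

and

$$\max\{g(X,Y):\ A_p\bullet X\le1\ (0\le p\le m_1),\ B_q\bullet Y\le1\ (1\le q\le n_1),\ X,Y\succeq0\}.\tag{4}$$

We write $f_{\min}$, $f_{\max}$, $g_{\min}$ and $g_{\max}$ for the optimal values of (1)–(4). Then $g_{\min}\le f_{\min}$ and $0\le f_{\max}\le g_{\max}$.

The main results of Zhang, Ling and Qi [14, Theorems 1 and 2] start from an $r$-bound approximation solution of (3) or (4) and round it at random to a feasible pair $(\bar x,\bar y)$. For (1), assuming $g_{\min}\ge0$, they obtain

$$\frac{r}{10^8m_1^2n_1^2}\,f(\bar x,\bar y)\le f_{\min}\tag{5}$$

with probability at least $1/2500$. For (2) they obtain

$$f(\bar x,\bar y)\ge\frac{r}{4\bigl(1+2\ln(100m_1^2)\bigr)\ln(100n_1)}\,f_{\max}.\tag{6}$$

Further work on SDP relaxations of bi-quadratic problems includes [7,13].

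The proofs in [14] build on the analysis of quadratic programs by Nemirovski et al. [9], Ben-Tal et al. [3], Luo et al. [8] and He et al. [4]. They first reduce the ranks of the relaxed solution by solving auxiliary SDPs. They then apply rank-dependent tail estimates, together with the fourth-moment bounds of [4] on the probability that an indefinite quadratic form falls on a given side of its mean. Conditional probability estimates join the two blocks of variables. Quoting the quadratic theorems of [4] would shorten this argument only in appearance, since those theorems rest on the same tools.

We prove stronger forms of (5) and (6) without these tools. Since $g$ is bi-linear, we may round $X$ first and $Y$ second. Each rounding is a choice of signs.

* In (1), the hypothesis $g_{\min}\ge0$ forces $f\ge0$ everywhere. With one block fixed, the objective is therefore a squared seminorm. We take one eigenvector for each constraint and flip signs to lengthen their sum.
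* In (2), we diagonalize the indefinite *constraint*, whereas [4,14] diagonalize the objective. That constraint is then constant on sign vectors. A single expectation compares the objective with all the other constraints.

The individual devices are classical. Sign flipping is the argument of Bang's lemma from the plank problem [2] (see also Ball [1]), stopped early to bound the running time. Rounding by signs in an eigenbasis comes from [9], and exponential moments have been used to obtain rank-free bounds in, for example, [5,11]. The greedy use of conditional expectations and of a hyperbolic cosine potential follows Spencer [12] and Raghavan [10]. Our contribution is to combine them into direct proofs of (5) and (6), which to our knowledge has not been done before. Everything we need from these sources is proved below.

Section 2 contains the two rounding lemmas and the main theorems. Section 3 treats complex variables.

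**Notation** The space of real symmetric $d\times d$ matrices is $\mathcal S^d$, with inner product $A\bullet B=\operatorname{tr}(AB)$ and identity $I_d$. We write $A\succeq B$ when $A-B$ is positive semidefinite. The matrices $Y\mathcal B\in\mathcal S^m$ and $\mathcal BX\in\mathcal S^n$ are defined by $g(X,Y)=(Y\mathcal B)\bullet X=(\mathcal BX)\bullet Y$. "Polynomial time" refers to exact real arithmetic, with spectral decompositions and elementary functions available.

## 2 Deterministic rounding bounds for the bi-linear SDP relaxations

We use the measure of quality from [14].

**Definition 1** Let $0<r\le1$. When $g_{\min}\ge0$, a feasible pair $(\bar X,\bar Y)$ of (3) is an *$r$-bound approximation solution* if $r\,g(\bar X,\bar Y)\le g_{\min}$. A feasible pair of (4) is one if $g(\bar X,\bar Y)\ge r\,g_{\max}$.

Each of the next two lemmas rounds one matrix $X\succeq0$ to a vector $x$. In both it suffices to treat $X=I_d$. Indeed, put $Z=X^{1/2}U$ with $U$ orthogonal, and substitute $x=Zw$. Each data matrix $M$ becomes $Z^\top MZ$, which has trace $M\bullet X$ and is positive semidefinite if $M$ is. By choosing $U$ we may also make any one data matrix diagonal.

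**Lemma 1** *Let $C,A_1,\dots,A_k,X\in\mathcal S^d$ be positive semidefinite, with $A_p\bullet X\ge1$ for all $p$. Then one can find, in deterministic polynomial time, a vector $x$ such that*

$$x^\top A_px\ge1\quad(p=1,\dots,k),\qquad x^\top Cx\le8k^2\,C\bullet X.$$

*Proof* Assume $X=I_d$ and let $v=\operatorname{tr}C$. Put $D=I_d/d+C/v$, omitting the second term if $v=0$, in which case $C=0$. Then $D$ is positive definite, $\operatorname{tr}D\le2$ and $C\preceq vD$. We work with the inner product $\langle a,b\rangle=a^\top Db$ and its norm $\|\cdot\|$.

In this inner product, $D^{-1}A_p$ is self-adjoint and positive semidefinite. Let $\lambda_p$ be its largest eigenvalue and $u_p$ a corresponding unit eigenvector. Then

$$\lambda_p\langle u_p,z\rangle^2\le z^\top A_pz\le\lambda_p\|z\|^2\qquad\text{for all }z.\tag{7}$$

The second inequality says that $A_p\preceq\lambda_pD$. Taking traces gives $\lambda_p\ge1/2$.

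Let $z=u_1+\dots+u_k$. As long as some $p$ has $\langle u_p,z\rangle<1/2$, replace $u_p$ by $-u_p$ and update $z$. Each flip increases $\|z\|^2$ by

$$\|z-2u_p\|^2-\|z\|^2=4-4\langle u_p,z\rangle>2.$$

Since $\|z\|\le k$ throughout, the process stops after at most $k^2/2$ flips. At that point (7) gives $z^\top A_pz\ge1/8$ for every $p$, while $z^\top Cz\le v\|z\|^2\le vk^2$. Take $x=\sqrt8\,z$. □

**Lemma 2** *Let $C,A_0,\dots,A_k,X\in\mathcal S^d$, where $k\ge1$ and $A_1,\dots,A_k,X$ are positive semidefinite. Suppose that $C\bullet X\ge0$ and $A_p\bullet X\le1$ for $p=0,\dots,k$. Then one can find, in deterministic polynomial time, a vector $x$ such that*

$$x^\top A_px\le1\quad(p=0,\dots,k),\qquad x^\top Cx\ge\frac{C\bullet X}{2+2\ln(2k)}.$$

*Proof* Assume that $X=I_d$ and that $A_0$ is diagonal. Let $v=\operatorname{tr}C\ge0$ and $t=\sqrt{2\ln(2k)}>1$. Every real $\tau$ satisfies

$$\tau^2\le t^2+4e^{-t^2}\cosh(t\tau).\tag{8}$$

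This is clear for $|\tau|\le t$. For $|\tau|=t+w$ with $w>0$, it follows from $\tau^2-t^2\le2tw+t^2w^2\le2e^{tw}=2e^{-t^2}e^{t|\tau|}$.

For $p\ge1$, take a spectral decomposition $A_p=\sum_j\lambda_{pj}u_{pj}u_{pj}^\top$. The $u_{pj}$ are Euclidean unit vectors, $\lambda_{pj}\ge0$ and $\sum_j\lambda_{pj}\le1$. For $s\in\{-1,1\}^d$ define

$$L(s)=t^2+4e^{-t^2}\sum_{p=1}^k\sum_{j=1}^d\lambda_{pj}\cosh(t\,u_{pj}^\top s).$$

By (8), $s^\top A_ps\le L(s)$ for $p\ge1$. Also $s^\top A_0s=\operatorname{tr}A_0\le1\le L(s)$. Thus $x=s/\sqrt{L(s)}$ satisfies all the constraints, whatever the signs. It remains to find $s$ with

$$h(s):=(t^2+2)\,s^\top Cs-vL(s)\ge0.$$

Let $E$ denote the average over all sign vectors. Then $E[s^\top Cs]=v$, and $E[\cosh(t\,u^\top s)]=\prod_l\cosh(tu_l)\le e^{t^2/2}$ for every unit vector $u$. Hence

$$E[L]\le t^2+4ke^{-t^2/2}=t^2+2,$$

and so $E[h]\ge0$. Now fix $s_1,\dots,s_d$ in turn, each time choosing the sign that gives the larger average of $h$ over the remaining signs. This average never decreases, so the final vector has $h(s)\ge0$.

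The averages needed are explicit. If $s_1,\dots,s_i$ are fixed and $\sigma=(s_1,\dots,s_i,0,\dots,0)^\top$, then the averages of $s^\top Cs$ and $\cosh(a^\top s)$ are

$$\sigma^\top C\sigma+\sum_{l>i}C_{ll}\qquad\text{and}\qquad\cosh(a^\top\sigma)\prod_{l>i}\cosh a_l.$$

The procedure therefore runs in polynomial time. □

Two applications of Lemma 1 give the result for the minimization model.

**Theorem 1** *Assume $g_{\min}\ge0$. From an $r$-bound approximation solution $(\bar X,\bar Y)$ of (3) one can compute, in deterministic polynomial time, a feasible solution $(\bar x,\bar y)$ of (1) with*

$$\frac{r}{64\,m_1^2n_1^2}\,f(\bar x,\bar y)\le f_{\min}\le f(\bar x,\bar y).$$

*Proof* For any $x$, $y$ and $t>0$, the pair $(\bar X+txx^\top,\bar Y+tyy^\top)$ is feasible for (3), so its objective value is nonnegative. Dividing by $t^2$ and letting $t\to\infty$ gives $f(x,y)\ge0$. Hence $\mathcal B(xx^\top)\succeq0$ for every $x$. Since $\bar Y$ is a sum of matrices $yy^\top$, we also have $\bar Y\mathcal B\succeq0$.

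Apply Lemma 1 to $\bar X$ and the $A_p$, with $C=\bar Y\mathcal B$, to get $\bar x$. Then apply it to $\bar Y$ and the $B_q$, with $C=\mathcal B(\bar x\bar x^\top)$, to get $\bar y$. The pair $(\bar x,\bar y)$ is feasible for (1), and

$$f(\bar x,\bar y)\le8n_1^2\,g(\bar x\bar x^\top,\bar Y)\le64\,m_1^2n_1^2\,g(\bar X,\bar Y).\tag{9}$$

Finally, $r\,g(\bar X,\bar Y)\le g_{\min}\le f_{\min}$. □

Theorem 1 implies (5), with no probability of failure. For the gap between the optimal values, the same proof removes the constant altogether.

**Proposition 1** *If (3) is feasible and $g_{\min}\ge0$, then $f_{\min}\le m_1^2n_1^2\,g_{\min}$. For all $m_1,n_1$ there is an instance with $f_{\min}\ge4\pi^{-4}m_1^2n_1^2\,g_{\min}>0$.*

*Proof* Let $0<\epsilon<1$. In Lemma 1, replace $I_d/d$ by $\epsilon I_d/d$ and the flipping threshold $1/2$ by $1-\epsilon$. Then $\lambda_p\ge1/(1+\epsilon)$, each flip gains more than $4\epsilon$, and the constant $8$ becomes $(1+\epsilon)/(1-\epsilon)^2$. The proof of (9) applies to every feasible pair $(\bar X,\bar Y)$. Taking the infimum over these pairs and letting $\epsilon\to0$ proves the first claim.

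For the second, we take a product of two planar examples of the kind used in [8]. Let $m=n=2$ and $f=(x^\top x)(y^\top y)$. Let $A_p=a_pa_p^\top$ with $a_p=(\cos(p\pi/m_1),\sin(p\pi/m_1))^\top$, and define $B_q$ likewise with $n_1$. Feasible matrices have trace at least $1$, and $(I_2,I_2)$ is feasible, so $1\le g_{\min}\le4$. Every nonzero $x$ is within an angle $\pi/(2m_1)$ of being orthogonal to some $a_p$. Feasibility therefore forces $x^\top x\ge4m_1^2/\pi^2$, and similarly $y^\top y\ge4n_1^2/\pi^2$. □

We turn to the maximization model.

**Theorem 2** *From an $r$-bound approximation solution $(\bar X,\bar Y)$ of (4) one can compute, in deterministic polynomial time, a feasible solution $(\bar x,\bar y)$ of (2) with*

$$\frac{r}{4\bigl(1+\ln(2m_1)\bigr)\bigl(1+\ln(2n_1)\bigr)}\,f_{\max}\le f(\bar x,\bar y)\le f_{\max}.$$

*Proof* We have $g(\bar X,\bar Y)\ge r\,g_{\max}\ge r f_{\max}\ge0$. Apply Lemma 2 to $\bar X$ and the $A_p$, with $C=\bar Y\mathcal B$. This gives a vector $\bar x$ that satisfies the constraints on $x$ and has

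$$g(\bar x\bar x^\top,\bar Y)\ge\frac{r f_{\max}}{2+2\ln(2m_1)}\ge0.$$

Apply Lemma 2 again to $\bar Y$ and the $B_q$, with $B_0=0$ and $C=\mathcal B(\bar x\bar x^\top)$. This gives a vector $\bar y$ that satisfies the constraints on $y$ and has

$$f(\bar x,\bar y)\ge\frac{g(\bar x\bar x^\top,\bar Y)}{2+2\ln(2n_1)}.$$

The two inequalities together prove the theorem. □

Theorem 2 implies (6), because $1+\ln(2m_1)\le1+2\ln(100m_1^2)$ and $1+\ln(2n_1)\le\ln(100n_1)$.

**Remark** As in [14, Theorems 1 and 2], the pair $(\bar X,\bar Y)$ is part of the input. Finding a good pair is a separate problem, treated for special cases in [14, Sect. 3].

## 3 Extensions and discussions

Now let $x$ and $y$ be complex and the constraint matrices Hermitian, with the same semidefiniteness assumptions. Let $f(x,y)=g(xx^H,yy^H)$, where $g$ is a real bi-linear form on pairs of Hermitian matrices and $H$ denotes the conjugate transpose.

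The following statement improves [14, Theorem 7]. There the minimization bound has the factor $1600\,m_1n_1$ and holds with probability at least $1/3600$. To keep this linear dependence on $m_1$ and $n_1$, we use Gaussian rounding as in [8], with an exponential moment estimate as in [11]. The observation that $f\ge0$ again removes the need for the fourth-moment bounds.

**Theorem 3** *Let $(\bar X,\bar Y)$ be an $r$-bound approximation solution of the complex version of (3) or (4).*

(a) *For minimization with $g_{\min}\ge0$, a randomized polynomial time procedure returns, with probability at least $1/4$, a feasible pair with $r f(\bar x,\bar y)\le576\,m_1n_1f_{\min}$.*

(b) *For maximization, the conclusion of Theorem 2 holds unchanged.*

*Proof* (a) Let $\xi$ and $\eta$ be independent circular complex Gaussian vectors with covariances $\bar X$ and $\bar Y$. The variable $Q=\xi^HA_p\xi$ is distributed as $\sum_j\lambda_j\omega_j$, where the $\omega_j$ are independent exponential variables of mean one, $\lambda_j\ge0$ and $\sum_j\lambda_j=A_p\bullet\bar X\ge1$. For $\gamma>0$, Markov's inequality gives

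$$\operatorname{Prob}\{Q<\gamma\}\le e\,E[e^{-Q/\gamma}]=e\prod_j(1+\lambda_j/\gamma)^{-1}\le e\gamma.$$

The same holds for $\eta^HB_q\eta$. So the pair $\bar x=\sqrt{12m_1}\,\xi$, $\bar y=\sqrt{12n_1}\,\eta$ is infeasible with probability at most $2e/12<1/2$.

As in Theorem 1, $f\ge0$. By independence, $f(\bar x,\bar y)$ has mean $144\,m_1n_1\,g(\bar X,\bar Y)$, and it exceeds four times this mean with probability at most $1/4$. Since $r\,g(\bar X,\bar Y)\le f_{\min}$, the claim follows.

(b) Write $X=ZZ^H$ and substitute $x=Zw$ with $w$ real. A Hermitian matrix $M$ becomes the real symmetric matrix $\operatorname{Re}(Z^HMZ)$, which has trace $M\bullet X$ and is positive semidefinite if $M$ is. Thus Lemma 2 holds for Hermitian data, and the proof of Theorem 2 applies. □

Proposition 1 leaves the best constant in the real minimization gap between $4/\pi^4$ and $1$. We have not determined its limiting value as $m_1$ and $n_1$ grow.
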